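# Robust Gaussian Joint Source-Channel Coding with an Arbitrary Distortion-Noise Profile: The Minimum Energy to Within 0.88 dB

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distortion-noise profile prescribes the largest distortion that a receiver may suffer at each noise level. We consider a memoryless Gaussian source sent over a Gaussian channel with unlimited bandwidth and blocklength, where only the receiver knows the noise level. We define an explicit integral $L$ of the profile and prove that, for every profile, the minimum energy lies between $L$ and $\frac{11}{9}L$. For the staircase that demands distortion $\lambda^{-k}$ at noise variance $\gamma^{-k}$, $k\ge1$, with $\gamma,\lambda>1$, the minimum energy was known to lie between $\log(\lambda/4)/(\gamma-1)$ and $\log\lambda/(\gamma-1)$. We show that the constant $4$ can be replaced by $\gamma^{1/\gamma}$, and that the resulting bound is attained up to an error that vanishes as $\lambda\to\infty$ for fixed $\gamma$. The factor $11/9$ also holds for any number of independent Gaussian sources, encoded jointly, each with its own profile.

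## I. Introduction

A transmitter that serves many receivers, or that cannot measure its channel, must use one signal for many noise levels. Separate source and channel coding is then no longer optimal, and one is led to joint source-channel coding.

We study the energy-limited form of this problem. A unit-variance Gaussian source is sent over an additive white Gaussian noise (AWGN) channel. Channel uses are free, and the cost is the energy $E$ per source symbol. If the noise variance $N$ is known in advance, the best distortion is [1]

$$D=e^{-E/N}.\tag{1}$$

When $N$ is unknown, Köken and Tuncel [2] proposed fixing a profile $\mathcal D$ and asking for the least energy $E_{\min}$ that guarantees $D\le\mathcal D(N)$ for all $N>0$.

In [2], uncoded transmission is shown to be optimal for the inversely linear profile, exponential profiles are shown to need infinite energy, and bounds are given for the square-law profile. In [3], both square-law bounds are improved. In [4], the upper bound is lowered again by modulo-lattice modulation.

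In [5], Baniasadi bounds $E_{\min}$ for staircases with two steps and for the infinite geometric staircase (see also [6]). For the latter, the gap between the two bounds does not close as the steps grow taller, and the lower bound is vacuous for short steps.

A related line of work concerns broadcasting a Gaussian source with finite bandwidth [7], [8]. In [8], the distortion region is approximated within factors that grow with the number of receivers. A profile corresponds to a continuum of receivers.

In this paper we treat all profiles at once. For the functional $L$ of Definition 2, we prove

$$L\le E_{\min}\le\tfrac{11}{9}L.\tag{2}$$

The gap is less than 0.88 dB, whatever the number, heights and positions of the steps, and also for profiles that are not staircases. We know of no earlier bounds on $E_{\min}$ whose ratio is independent of the profile. We then determine exactly how far the constant in the geometric staircase bound of [5] can be improved.

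Section II fixes notation, and Section III reviews earlier bounds and two known tools. Section IV proves (2). Section V treats the geometric staircase, Section VI treats several sources, and Section VII concludes.

## II. Notation and Preliminaries

Logarithms are natural. The source block is $X\sim\mathcal N(0,\mathbf I_n)$, and an encoder maps it to a channel input $U\in\mathbb R^m$. The ratio $m/n$ is unrestricted. We call $Q=1/N$ the channel *quality* and normalize the output as

$$Y=\sqrt Q\,U+W,\qquad W\sim\mathcal N(0,\mathbf I_m).$$

The receiver knows $N$ and computes an estimate $\hat X_N$ from $Y$.

**Definition 1** ([2], [5]). The pair $(\mathcal D,E)$ is *achievable* if for every $\epsilon>0$ there are $m$, $n$, an encoder and a family of decoders such that

$$\tfrac1n\mathbb E\|U\|^2\le E+\epsilon,\qquad \tfrac1n\mathbb E\|X-\hat X_N\|^2\le\mathcal D(N)+\epsilon\quad\text{for all }N>0.$$

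The infimum of the achievable energies is $E_{\min}\in[0,\infty]$.

We describe a profile by its *fidelity* $\mathcal F(Q)=1/\mathcal D(1/Q)$ and write $E_{\min}(\mathcal F)$. Distortion 1 costs nothing, so a profile is any function $\mathcal F:(0,\infty)\to[1,\infty)$. No regularity is assumed.

The *staircase* with corners $(Q_k,a_k)$, where $0<Q_1<Q_2<\cdots$ and $1<a_1<a_2<\cdots$, equals $1$ on $(0,Q_1)$ and $a_k$ on $[Q_k,Q_{k+1})$. It is *finite* if it has finitely many corners, in which case the last step extends to infinity.

**Definition 2.** Let $g(F)=\log F-1+1/F$, with $g(\infty)=\infty$. For a profile $\mathcal F$, put

$$h(Q)=\sup_{0<Q'\le Q}\frac{\mathcal F(Q')-1}{Q'},\qquad \mathcal F^*(Q)=1+Q\,h(Q),$$

and

$$L(\mathcal F)=\int_0^\infty g\big(\mathcal F^*(Q)\big)\,\frac{dQ}{Q^2}.\tag{3}$$

The function $g$ is nonnegative on $(0,\infty)$ and increasing on $[1,\infty)$.

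For a staircase, $h(Q)$ equals $h_k=\max_{j\le k}(a_j-1)/Q_j$ on $[Q_k,Q_{k+1})$. Put $h_0=0$. Since $g(1+h_kQ)/Q^2$ is the derivative of $-\log(1+h_kQ)/Q$, a staircase with $K$ corners has

$$L(\mathcal F)=\sum_{k=1}^K\frac1{Q_k}\log\frac{1+h_kQ_k}{1+h_{k-1}Q_k}.\tag{4}$$

## III. Previous Work

### A. Bounds for Particular Profiles

In [2], the outer bound of [7], [8] is turned into a family of lower bounds. In terms of the reciprocals $s_k=1/\tau_k$ of the parameters used there, it reads

$$E_{\min}(\mathcal F)\ge\sum_{k=1}^K\frac1{Q_k}\int_{s_{k-1}}^{s_k}\Big(\frac1{1+s}-\frac1{\mathcal F(Q_k)+s}\Big)ds\tag{5}$$

for all $Q_1\le\cdots\le Q_K$ and $0=s_0\le s_1\le\cdots\le s_K=\infty$.

For the geometric staircase $Q_k=\gamma^k$, $a_k=\lambda^k$, the family (5) and digital layering give [5, Theorems 3 and 4]

$$\frac{\log(\lambda/4)}{\gamma-1}\le E_{\min}\le\frac{\log\lambda}{\gamma-1}.\tag{6}$$

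For $\mathcal F(Q)=1+\alpha Q^2$, the lower and upper bounds of [3] are about $0.906\sqrt\alpha$ and $2.32\sqrt\alpha$. The upper bound is reduced to about $1.96\sqrt\alpha$ in [4].

### B. Concavity of Mutual Information

The following result is due to Payaró and Palomar [9, Theorem 5]. See also [10, proof of Proposition 2.1].

**Lemma 1.** *Let $S$ be a random vector in $\mathbb R^p$ with finite second moments, and let $W\sim\mathcal N(0,\mathbf I_p)$ be independent of $S$. Then $I\big(S;(\sqrt{u_i}S_i+W_i)_{i\le p}\big)$ is jointly concave in $(u_1,\dots,u_p)\in[0,\infty)^p$.*

The coordinates of $S$ may be dependent. The Hessian is $-\frac12$ times the expected entrywise square of the posterior covariance matrix, and is negative semidefinite by Schur's product theorem.

### C. Poisson Functional Representation

We build our quantizers with the construction of Li and El Gamal [11].

**Lemma 2.** *Let $p$ and $p'$ be positive densities on $\mathbb R^n$, and let $\ell=p'/p$. Let $C(1),C(2),\dots$ be i.i.d. with density $p$, and let $T_1<T_2<\cdots$ be an independent unit-rate Poisson process. Put $I=\arg\min_i T_i/\ell(C(i))$. Then $C(I)$ has density $p'$, and $\mathbb E[I\mid C(I)]\le1+\ell(C(I))$.*

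Indeed, the points $(C(i),T_i/\ell(C(i)))$ form a Poisson process of intensity $p'(c)\,dc\,du$. Its lowest point has a first coordinate of density $p'$ and an independent exponential height $u$ of mean one. Given this point, the number of earlier arrivals $T_i$ has mean at most $u\,\ell(C(I))$.

## IV. Analysis for General Profiles

### A. Lower Bound for $E_{\min}(\mathcal F)$

As in [7], [8], we introduce an auxiliary noisy copy of the source. We then vary its quality together with that of the channel, along slanted lines on which Lemma 1 applies. These lines and the function $g$ were suggested by the variational formulas for spiked tensor estimation, whose proof in [12] uses the same concavity.

**Theorem 1.** *For every profile, $E_{\min}(\mathcal F)\ge L(\mathcal F)$.*

*Proof:* Let $E$ be achievable, and take a code as in Definition 1. With $W'\sim\mathcal N(0,\mathbf I_n)$ independent of $(X,W)$, define

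$$\phi(s,t)=\tfrac2n\,I\big(X;\ \sqrt s\,X+W',\ \sqrt t\,U+W\big),\qquad s,t\ge0.$$

Lemma 1, applied to $(X,U)$, shows that $\phi$ is jointly concave. Also

$$\phi(s,0)=\log(1+s),\qquad 0\le\phi(0,t)\le(E+\epsilon)t.$$

The difference $\phi(s,t)-\phi(0,t)$ equals $\frac2nI(X;\sqrt sX+W'\mid Y)$, where $Y$ is the output at quality $t$. Subtract $\sqrt s\hat X_{1/t}$ from $\sqrt sX+W'$ and apply the Gaussian maximum-entropy bound. With $a=\mathcal F(t)$, this gives

$$\phi(s,t)-\phi(0,t)\le\log\Big(1+\frac sa+s\epsilon\Big)\le\log\Big(1+\frac sa\Big)+a\epsilon.\tag{7}$$

Take any $Q_1<\cdots<Q_K$ for which $a_k=\mathcal F(Q_k)$ and $h_k=(a_k-1)/Q_k$ satisfy $0=h_0<h_1<\cdots<h_K$. Let $Q_{K+1}=T$ be any number larger than $Q_K$. For $0\le k\le K$ and $0<t\le Q_{k+1}$, put

$$V_k(t)=\frac{\phi\big(h_k(Q_{k+1}-t),\,t\big)-\log(1+h_kQ_{k+1})}{t}.$$

The numerator is concave in $t$ and vanishes at $t=0$, so $V_k$ is nonincreasing.

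For $1\le k\le K$, apply (7) with $t=Q_k$ and $s=h_k(Q_{k+1}-Q_k)$. Since $1+s/a_k=(1+h_kQ_{k+1})/a_k$, we obtain

$$V_{k-1}(Q_k)-V_k(Q_k)\ge\frac1{Q_k}\log\frac{1+h_kQ_k}{1+h_{k-1}Q_k}-\frac{a_k\epsilon}{Q_k}.\tag{8}$$

Moreover,

$$V_0(Q_1)\le E+\epsilon,\qquad V_k(Q_k)\ge V_k(Q_{k+1}),\qquad V_K(T)\ge-\frac{\log(1+h_KT)}T.$$

Sum (8) over $k$, and let $\epsilon\to0$ and $T\to\infty$. It follows that $E$ is at least the sum in (4).

To pass to the whole profile, choose a countable dense subset of the graph of $\mathcal F$. Let $h^{(j)}(Q)$ be the largest slope $(\mathcal F(Q')-1)/Q'$ among those of its first $j$ points that have $Q'\le Q$, and let it be $0$ if there are none. Discard the points at which $h^{(j)}$ does not increase, and apply the preceding argument to the rest. This yields

$$E\ge\int_0^\infty g\big(1+Q\,h^{(j)}(Q)\big)\frac{dQ}{Q^2}.$$

As $j\to\infty$, $h^{(j)}(Q)$ increases to a limit between $h(Q-)$ and $h(Q)$. These two values agree almost everywhere because $h$ is monotone. Monotone convergence gives $E\ge L(\mathcal F)$. ∎

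### B. The Coding Scheme

The source is quantized in successive layers, and each quantization error is sent uncoded, as in [3] (which builds on [2], [13]). However, we spend no energy on the quantizer indices. Each index only selects the *position* at which the corresponding error is sent, and the receiver finds that position by a likelihood test. This is the pulse-position signaling used to attain capacity per unit cost [14], with the quantization error serving as the pulse.

A scheme with $J$ layers has precisions $1=b_0<b_1<\cdots<b_J$, energies $A_1,\dots,A_J>0$ and thresholds $0<t_1<\cdots<t_J$. Put $t_0=0$, $t_{J+1}=\infty$, $c_0=0$, and

$$c_j=c_{j-1}+A_jb_j,\qquad \Phi(Q)=b_j+c_jQ\quad\text{for }t_j\le Q<t_{j+1}.$$

**Lemma 3.** *Suppose that*

$$A_jt_j=\log\frac{b_j+c_jt_j}{b_{j-1}+c_{j-1}t_j},\qquad j=1,\dots,J.\tag{9}$$

*Then every finite staircase $\mathcal G\le\Phi$ is achievable with energy $\sum_jA_j$.*

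*Proof:* It suffices to serve the corners of $\mathcal G$, since the minimum mean square error is nonincreasing in $Q$. Scaling the input by $\sqrt{1+\eta}$ multiplies both the energy and the effective quality by $1+\eta$, and $\eta>0$ may be arbitrarily small. We may therefore fix a finite set of qualities, and prove that distortion $1/(b_j+c_jQ)$ is approached whenever $Q$ is in this set and $Q>t_j$.

Define

$$\chi_j(Q)=A_jQ-\log\frac{b_j+c_jQ}{b_{j-1}+c_{j-1}Q}.$$

Then $\chi_j(t_j)=0$, and for $Q>0$,

$$\chi_j'(Q)=A_j\Big(1-\frac{b_j}{b_j+c_jQ}\Big)+c_{j-1}\Big(\frac1{b_{j-1}+c_{j-1}Q}-\frac1{b_j+c_jQ}\Big)>0.$$

Choose $\delta>0$ such that $\chi_j(Q)>4\delta$ for the finitely many pairs $(j,Q)$ with $Q>t_j$. Put $\rho_j=\frac12\log(b_j/b_{j-1})$ and $M_j=\lceil e^{n(\rho_j+\delta)}\rceil$.

*Quantization.* Let $R_0=X$, and let $p_j$ be the density of $\mathcal N\big(0,(b_{j-1}^{-1}-b_j^{-1})\mathbf I_n\big)$. Let $p_j(\cdot\mid r)$ be the density of $C$ given $C+R=r$, where $C\sim p_j$ and $R\sim\mathcal N(0,b_j^{-1}\mathbf I_n)$ are independent.

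For each layer, draw an independent codebook $C_j(1),C_j(2),\dots$ and Poisson process. Select $I_j$ by Lemma 2 with $p=p_j$ and $p'=p_j(\cdot\mid R_{j-1})$, and set

$$C_j=C_j(I_j),\qquad R_j=R_{j-1}-C_j.$$

By induction, $C_j\sim p_j$ and $R_j\sim\mathcal N(0,b_j^{-1}\mathbf I_n)$ are independent. By the law of large numbers, $\frac1n\log\big(p_j(C_j\mid R_{j-1})/p_j(C_j)\big)\to\rho_j$ in probability. Lemma 2 and Markov's inequality then give $\mathbb P(I_j>M_j)\to0$.

*Transmission.* Layer $j$ has its own $M_j$ slots of $n$ channel uses each. If $I_j\le M_j$, the encoder sends $\sqrt{A_jb_j}\,R_j$ in slot $I_j$. All other slots are left empty.

Let $W_{j,i}$ be the noise in slot $i$, and extend this to an i.i.d. family indexed by all $i\ge1$. The selected vectors $W_{j,I_j}$ are independent standard Gaussian vectors, independent of the source and the quantizers. Define $Z_0=0$ and

$$Y_j=\sqrt{QA_jb_j}\,R_j+W_{j,I_j},\qquad Z_j=Z_{j-1}-Qc_{j-1}C_j+\sqrt{QA_jb_j}\,Y_j.$$

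A receiver that has found the occupied slots of layers $1,\dots,j$ can compute $Z_j$. By induction,

$$Z_j=Qc_jR_j+\sum_{l\le j}\sqrt{QA_lb_l}\,W_{l,I_l},\tag{10}$$

and the last sum has variance $Qc_j$ per coordinate.

*Finding the slot.* The triple $(Z_{j-1},C_j,Y_j)$ has i.i.d. jointly Gaussian coordinates. Let $p(c,y\mid z)$ be the conditional density of $(C_j,Y_j)$ given $Z_{j-1}$, let $\varphi$ be the standard Gaussian density, and put

$$\Lambda(z,c,y)=\log\frac{p(c,y\mid z)}{p_j(c)\,\varphi(y)}.$$

The receiver accepts slot $i\le M_j$ if its content $y$ satisfies $\Lambda(Z_{j-1},C_j(i),y)\ge n(\rho_j+2\delta)$.

For fixed $i$, the vectors $Z_{j-1}$, $C_j(i)$ and $W_{j,i}$ are independent, so $\mathbb E\exp\Lambda(Z_{j-1},C_j(i),W_{j,i})=1$. An empty slot contains just $W_{j,i}$. Hence the probability that some empty slot is accepted is at most $M_je^{-n(\rho_j+2\delta)}\to0$.

For the occupied slot, (10) and $R_{j-1}=C_j+R_j$ give

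$$\tfrac1nI(C_j;Z_{j-1})=\rho_j+\tfrac12\log\frac{b_{j-1}+c_{j-1}Q}{b_j+c_{j-1}Q}.$$

Given $(Z_{j-1},C_j)$, each coordinate of $R_j$ has variance $1/(b_j+c_{j-1}Q)$. So each coordinate of $Y_j$ has conditional variance $(b_j+c_jQ)/(b_j+c_{j-1}Q)$, while its second moment is $1+A_jQ$. Therefore

$$\tfrac1n\mathbb E\log\frac{p(Y_j\mid Z_{j-1},C_j)}{\varphi(Y_j)}=\tfrac12\Big(A_jQ-\log\frac{b_j+c_jQ}{b_j+c_{j-1}Q}\Big).$$

Adding the last two displays shows that $\frac1n\Lambda(Z_{j-1},C_j,Y_j)$ has mean $\rho_j+\chi_j(Q)/2>\rho_j+2\delta$. By the law of large numbers, the occupied slot is accepted with probability tending to one. Thus all layers with $t_j<Q$ are decoded in turn, with probability tending to one.

*Reconstruction.* After $j$ layers, the receiver outputs

$$\hat X=C_1+\cdots+C_j+\frac{Z_j}{b_j+c_jQ}.$$

It outputs zero instead if some layer has no unique accepted slot, or if this vector has norm above $3\sqrt n$. By (10), the error of the displayed estimate is i.i.d. Gaussian with variance $1/(b_j+c_jQ)$. The actual normalized squared error therefore converges in probability to this value. It is bounded by the uniformly integrable quantity $2\|X\|^2/n+18$, so it also converges in $L^1$.

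Likewise, $\frac1n\|U\|^2\le\frac1n\sum_jA_jb_j\|R_j\|^2$, and the right side converges in $L^1$ to $\sum_jA_j$. The sum of these finitely many expected absolute deviations tends to zero. For large $n$, some realization of the codebooks and Poisson processes makes its conditional value smaller than $\epsilon$. Fixing that realization gives a deterministic code. ∎

We choose the layers for a finite staircase $\mathcal G$ greedily. Start from $(b,c)=(1,0)$ and visit the corners in increasing order. If $a_k\le b+cQ_k$, do nothing. Otherwise open a layer with threshold $t=Q_k$ and

$$x=\log\frac{a_k}{b+ct},\qquad A=\frac xt,\qquad b'=\frac{a_k-ct}{1+x},\qquad c'=c+Ab',\tag{11}$$

and replace $(b,c)$ by $(b',c')$.

Since $a_k>(b+ct)(1+x)$, we have $b'>b$. Since $b'+c't=a_k$, condition (9) holds. The resulting $\Phi$ is nondecreasing and satisfies $\Phi(Q_k)\ge a_k$ for every $k$. Finally, $(\Phi(Q)-1)/Q=c+(b-1)/Q$ equals $(a_k-1)/Q_k$ at a threshold $Q_k$ and does not increase until the next threshold. Hence

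$$\mathcal G\le\Phi\le\mathcal G^*.\tag{12}$$

### C. Upper Bound for $E_{\min}(\mathcal F)$

A comparison of (11) with (4) one corner at a time cannot succeed, because the rule may open a layer at a corner that contributes nothing to (4). We instead charge the excess energy to a potential function. The following inequality makes this possible.

**Lemma 4.** *Let $b\ge1$ and $u\ge0$ satisfy $w:=1+u^2-b^2\ge0$. Put $F=b+u$ and $S=1+\frac43\sqrt w$. Then*

$$\frac92\cdot\frac{b-1}F\le g(F)-g(S)+\frac{16u^2}{9S^2}.\tag{13}$$

*Proof:* Put $r=F-1\ge0$ and $s=S-1\ge0$, so that $w=9s^2/16$. From $F(b-u)=1-w$ we get

$$2F(b-1)=r^2-w,\qquad 2Fu=2r+r^2+w.$$

Also $g(F)-g(S)=g(F/S)+s(r-s)/(FS)$. After multiplication by $F^2S^2$, (13) becomes $F^2S^2g(F/S)+P\ge0$, where

$$P=s(r-s)FS+\tfrac49(2r+r^2+w)^2-\tfrac94(r^2-w)S^2.$$

Collecting terms by their degree in $(r,s)$ gives $P=P_2+P_3+P_4$, with

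$$\begin{aligned}
P_2&=-\tfrac{17}{36}r^2+rs+\tfrac{17}{64}s^2,\\
P_3&=\tfrac{16}9r^3-\tfrac72r^2s+rs^2+\tfrac{49}{32}s^3
=r\big(\tfrac43r-\tfrac32s\big)^2+\tfrac12s\big(r-\tfrac54s\big)^2+\tfrac34s^3,\\
P_4&=\tfrac49r^4-\tfrac34r^2s^2-rs^3+\tfrac{45}{32}s^4
=\big(\tfrac23r^2-\tfrac{15}{16}s^2\big)^2+\tfrac12s^2(r-s)^2+\tfrac7{256}s^4.
\end{aligned}$$

Thus $P_3\ge0$ and $P_4\ge0$. If $r\le s$, then $P_2\ge0$ as well, and we are done because $g\ge0$.

If $r>s$, we use $g(z)=\sum_{i\ge2}(1-1/z)^i/i\ge\frac12(1-1/z)^2$, valid for $z\ge1$. It gives $F^2S^2g(F/S)\ge\frac12(r-s)^2$, and

$$P_2+\tfrac12(r-s)^2=\tfrac1{36}r^2+\tfrac{49}{64}s^2\ge0.\qquad∎$$

**Lemma 5.** *For every finite staircase, the layers chosen by (11) satisfy*

$$\sum_jA_j\le\frac{11}9\int_0^\infty g(\Phi(Q))\,\frac{dQ}{Q^2}.$$

*Proof:* For $t_j\le Q<t_{j+1}$, write $b=b_j$ and $u=c_jQ$, so that $\Phi=b+u$. If $H$ is nondecreasing, right-continuous and zero near the origin, Tonelli's theorem gives

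$$\int_0^\infty H(Q)\frac{dQ}{Q^2}=\int_0^\infty\frac{dH(Q)}Q.\tag{14}$$

Every function integrated against $dQ/Q^2$ below vanishes on $(0,t_1)$ and is $O(\log Q)$ at infinity, so all the integrals are finite.

First take $H=\log\Phi$. It jumps by $A_jt_j$ at $t_j$, and between thresholds $QH'=u/\Phi$. Since $\log\Phi-u/\Phi=g(\Phi)+(b-1)/\Phi$, identity (14) gives

$$\sum_jA_j=\int_0^\infty g(\Phi)\frac{dQ}{Q^2}+\int_0^\infty\frac{b-1}\Phi\,\frac{dQ}{Q^2}.\tag{15}$$

Next we show that $w=1+u^2-b^2=1-\Phi\,(2b-\Phi)$ is nondecreasing in $Q$. It is zero before $t_1$, and between thresholds $Qw'=2u^2$.

Just before a threshold, let $\Phi=F$ and $u=\theta F$. By (11), just after it $\Phi=Fe^x$ and $b=F(e^x-\theta)/(1+x)$. The jump of $w$ is therefore

$$F^2\left[1-e^{2x}\,\frac{1-x}{1+x}+2\theta\Big(\frac{e^x}{1+x}-1\Big)\right].$$

This is nonnegative, because $e^x\ge1+x$ and $e^{2x}(1-x)\le1+x$ for $x\ge0$. Hence $w$ is nonnegative and nondecreasing.

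Now take the potential $H=g(S)$, where $S=1+\frac43\sqrt w$. It is nondecreasing. Since $g'(S)=(S-1)/S^2$, between thresholds we have $QH'=16u^2/(9S^2)$. Dropping the jumps in (14) gives

$$\int_0^\infty g(S)\frac{dQ}{Q^2}\ge\int_0^\infty\frac{16u^2}{9S^2}\,\frac{dQ}{Q^2}.$$

Integrating (13) against $dQ/Q^2$ and using this inequality, we find

$$\frac92\int_0^\infty\frac{b-1}\Phi\,\frac{dQ}{Q^2}\le\int_0^\infty g(\Phi)\frac{dQ}{Q^2}.$$

Substitution in (15) proves the lemma. ∎

**Theorem 2.** *For every profile,*

$$L(\mathcal F)\le E_{\min}(\mathcal F)\le\tfrac{11}9L(\mathcal F).$$

*Proof:* The lower bound is Theorem 1. For a finite staircase, the upper bound follows from Lemmas 3 and 5 and (12).

Let $\mathcal F$ be arbitrary with $L(\mathcal F)<\infty$, and fix an integer $p\ge2$. For $1\le i<p$, put

$$\ell_i=\frac p{p-i},\qquad q_i=\inf\{Q:\mathcal F(Q)\ge\ell_i\},$$

omitting those $i$ for which the set is empty. Each $q_i$ is positive, since otherwise $h\equiv\infty$.

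Let $\mathcal G(Q)$ be the largest $\ell_i$ with $q_i\le Q$, or $1$ if there is none. This is a finite staircase, and $1/\mathcal G\le1/\mathcal F+1/p$ everywhere. For $Q>q_i$, the definition of $q_i$ gives $h(Q)\ge(\ell_i-1)/q_i$. Thus $\mathcal G^*\le\mathcal F^*$ outside a finite set, and $L(\mathcal G)\le L(\mathcal F)$.

So $\mathcal G$ is achievable with energy $\frac{11}9L(\mathcal F)$. Since $p$ is arbitrary, so is $\mathcal F$. ∎

**Remark 1.** A nondecreasing profile has finite minimum energy if and only if

$$\sup_{Q\le1}\frac{\mathcal F(Q)-1}Q<\infty\qquad\text{and}\qquad\int_1^\infty\frac{\log\mathcal F(Q)}{Q^2}\,dQ<\infty.$$

Necessity follows from (3) and $g(F)\ge\log F-1$. For sufficiency, use $g(\mathcal F^*(Q))\le h(1)^2Q^2$ for $Q\le1$, and $\mathcal F^*(Q)\le1+Q\,(h(1)+\mathcal F(Q))$ for $Q\ge1$.

**Remark 2.** The family (5) could not replace Theorem 1 in this result. For $\mathcal F(Q)=1+\alpha Q^2$,

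$$\frac1Q\Big(\frac1{1+s}-\frac1{\mathcal F(Q)+s}\Big)\le\frac{\sqrt\alpha}{2(1+s)^{3/2}},$$

so no choice of parameters in (5) gives more than $\sqrt\alpha$. On the other hand $L=\frac\pi2\sqrt\alpha$, and Theorem 2 places $E_{\min}$ between $1.57\sqrt\alpha$ and $1.92\sqrt\alpha$.

## V. Analysis for the Geometric Staircase Profile

In this section $Q_k=\gamma^k$ and $a_k=\lambda^k$ for all $k\ge1$, where $\gamma,\lambda>1$. Put $\mu=\log(\lambda/\gamma)$ and

$$B=\frac{\log(\lambda/\gamma^{1/\gamma})}{\gamma-1}=\frac{\log\lambda}\gamma+\frac\mu{\gamma(\gamma-1)}.\tag{16}$$

### A. Lower Bound for $E_{\min}(\mathcal F)$

**Theorem 3.** *For all $\gamma,\lambda>1$, we have $E_{\min}(\mathcal F)\ge B$.*

*Proof:* By Theorem 1, $E_{\min}$ is at least the sum (4) for every $K$. Its first term is $(\log\lambda)/\gamma$, which is at least $B$ if $\lambda\le\gamma$.

If $\lambda>\gamma$, the slopes $(\lambda^k-1)/\gamma^k$ increase with $k$. For $k\ge2$, the $k$th term of (4) is then

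$$\gamma^{-k}\log\frac{\lambda^k}{1+\gamma(\lambda^{k-1}-1)}\ge\gamma^{-k}\mu.$$

Summing these terms gives (16). ∎

### B. Upper Bound for $E_{\min}(\mathcal F)$

**Theorem 4.** *If $\lambda>\gamma>1$, then*

$$E_{\min}(\mathcal F)\le B+\frac1{\gamma\,\big(1+\gamma\log(\lambda/\gamma)\big)}.$$

*Proof:* Keeping only the first $K$ steps changes the required distortion by at most $\lambda^{-K}$. It is therefore enough to bound the energy of (11) uniformly in $K$.

The first corner opens a layer with $x_1=\log\lambda>\mu$. Suppose that corner $k-1$ opened a layer, and put $y_{k-1}=b_{k-1}/\lambda^{k-1}$. Then

$$b_{k-1}+c_{k-1}Q_k=\lambda^{k-1}\big(\gamma-(\gamma-1)y_{k-1}\big)<\lambda^k.$$

So corner $k$ opens a layer too, with

$$x_k=\mu-\log\big(1-(1-\gamma^{-1})y_{k-1}\big)\ge\mu.\tag{17}$$

By (11), $y_k\le1/(1+x_k)\le1/(1+\mu)$ for every $k\ge1$. Using $-\log(1-v)\le v/(1-v)$ in (17), we get

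$$x_k\le\mu+\frac{\gamma-1}{1+\gamma\mu},\qquad k\ge2.$$

The energy is $\sum_k\gamma^{-k}x_k$, and $\sum_{k\ge2}\gamma^{-k}=1/(\gamma(\gamma-1))$. The claim follows from (16). ∎

Theorems 3 and 4 together identify the best constant in (6).

**Corollary 1.** *For fixed $\gamma>1$, as $\lambda\to\infty$,*

$$E_{\min}(\mathcal F)=\frac{\log\lambda}{\gamma-1}-\frac{\log\gamma}{\gamma(\gamma-1)}+O\Big(\frac1{\log\lambda}\Big).$$

*The bound $E_{\min}\ge\log(\lambda/C)/(\gamma-1)$ holds for all $\lambda>1$ if and only if $C\ge\gamma^{1/\gamma}$. The smallest constant that can replace $4$ in (6) for all $\gamma,\lambda>1$ is therefore $\max_\gamma\gamma^{1/\gamma}=e^{1/e}\approx1.4447$.*

**Remark 3.** The constant $11/9\approx1.222$ is close to the best possible for the rule (11). Take $\lambda=\gamma=e^\delta$ and $y_0=1$. Then (17) holds with $\mu=0$ for all $k\ge1$, and (11) gives $y_k=y_{k-1}/(1+x_k)$. By convexity,

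$$(1-e^{-\delta})\,y_{k-1}\le x_k\le\delta\,y_{k-1}.$$

Hence $1/y_k\le1+k\delta$, and the energy of the scheme is at least

$$(1-e^{-\delta})\sum_{k\ge1}\frac{e^{-k\delta}}{1+k\delta}\ \longrightarrow\ \int_0^\infty\frac{e^{-v}}{1+v}\,dv>0.596\qquad(\delta\to0).$$

Since $\mathcal F^*(Q)\le\max(1,Q)$, we have $L\le1/2$. No analysis of this rule can therefore give a universal factor below $1.19$ relative to $L$.

## VI. Analysis for Several Sources

Let $X_1,\dots,X_d$ be independent $\mathcal N(0,\mathbf I_n)$ blocks, encoded jointly into one input $U$. Source $i$ must meet its own profile $\mathcal F_i$. Define $E_{\min}(\mathcal F_1,\dots,\mathcal F_d)$ as in Definition 1, with energy $\frac1n\mathbb E\|U\|^2$.

**Theorem 5.** *For every $d$ and all profiles $\mathcal F_1,\dots,\mathcal F_d$,*

$$\sum_iL(\mathcal F_i)\le E_{\min}(\mathcal F_1,\dots,\mathcal F_d)\le\tfrac{11}9\sum_iL(\mathcal F_i).$$

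*In particular, joint encoding saves at most a fraction $2/11$ of the energy needed to serve the sources one at a time.*

*Proof:* The codes of Theorem 2 exist for all large $n$. Sending them over disjoint channel uses gives the upper bound.

For the lower bound, let

$$\phi(\mathbf s,t)=\tfrac2nI\big(X_1,\dots,X_d;\ (\sqrt{s_i}X_i+W_i')_{i\le d},\ \sqrt t\,U+W\big),$$

with independent standard Gaussian noises. This function is concave by Lemma 1, and $\phi(\mathbf s,0)=\sum_i\log(1+s_i)$. Inequality (7) holds with $a=\mathcal F_i(t)$ when $s_i$ is raised from $0$ to $s$ and the other coordinates are fixed, because further conditioning cannot increase the entropy bounded there.

For each $i$, choose corners $Q_{i,1}<\cdots<Q_{i,K_i}$ with increasing slopes $h_{i,k}$, as in the proof of Theorem 1. Put $Q_{i,0}=h_{i,0}=0$, and let $Q_{i,K_i+1}=T$ for a common $T$ beyond all the corners. While $t$ runs from $Q_{i,k}$ to $Q_{i,k+1}$, set

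$$s_i=h_{i,k}(Q_{i,k+1}-t),\qquad\sigma_i=h_{i,k}Q_{i,k+1},$$

and follow the quantity $V=\big(\phi(\mathbf s,t)-\phi(\boldsymbol\sigma,0)\big)/t$.

Between consecutive corners of the combined list, $\boldsymbol\sigma$ is constant and $(\mathbf s,t)$ moves on a line through $(\boldsymbol\sigma,0)$. By concavity, $V$ does not increase there. At a corner of source $i$, the coordinate $s_i$ has reached zero. Switching $s_i$ and $\sigma_i$ to their next values then lowers $V$ by at least the right side of (8) for that source. Coinciding corners are handled one at a time.

Before the first corner $V\le E+\epsilon$, and at the end $V\ge-\sum_i\log(1+h_{i,K_i}T)/T$. Letting $\epsilon\to0$ and $T\to\infty$ shows that $E$ is at least the total of the $d$ sums (4). The monotone convergence step of Theorem 1, applied to each source, completes the proof. ∎

## VII. Conclusions and Future Work

For a memoryless Gaussian source and an AWGN channel of unlimited bandwidth, the integral (3) determines the minimum energy of every distortion-noise profile within a factor $11/9$. For the geometric staircase, the best constant that can replace $4$ in the lower bound of [5] is $\gamma^{1/\gamma}$. With this constant, the gap between the bounds vanishes as $\lambda\to\infty$ for fixed $\gamma$.

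We have not determined the supremum of $E_{\min}/L$ over all profiles. Remark 3 limits only the greedy rule, and other codes may do better. Our scheme also uses a number of channel symbols that is exponential in $n$. It would be useful to know how the factor changes when the bandwidth expansion is bounded.
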